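# Sharp Lower Bounds on the Noise Bias of Gaussian Process Learning with Truncated Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated conjugate gradients (CG) and random Fourier features (RFF) bias the terms of the Gaussian process likelihood in known directions. This has been read as evidence that CG underfits and RFF overfits. We study the learned noise, assuming well-specified Gaussian data, a kernel shape fixed at its true value, and unpreconditioned CG in exact arithmetic with a Gaussian probe. When only the noise is learned, the directions are reversed: unless the approximation is exact, the expected CG objective underestimates the noise and the expected RFF objective overestimates it.

Our main result quantifies the CG bias. Let $\varepsilon$ be the fraction of the data-fit term that CG misses at the true hyperparameters, and suppose it is bounded away from zero. Learn both variances, capping the noise-to-signal ratio at any fixed multiple of its true value. The learned ratio is then either zero or too small by a fraction of at least $(3+2\sqrt2)\varepsilon$, and it is zero once $\varepsilon>9-4\sqrt5\approx5.6\%$. These statements hold up to a vanishing error in $\varepsilon$, with probability tending to one as the sample size grows, uniformly over all kernel matrices and iteration counts. Both constants are optimal.

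## 1 Introduction

Exact training of a Gaussian process (GP) takes cubic time, so large models are trained on approximations of the log marginal likelihood. Two common choices are conjugate gradients stopped after $J$ iterations (Gardner et al., 2018; Wang et al., 2019) and random Fourier features (Rahimi & Recht, 2008). What matters in the end is how these approximations change the learned hyperparameters.

Potapczynski et al. (2021) proved that CG underestimates the data-fit term and overestimates the log determinant in expectation, and that RFF does the opposite. They concluded that CG favors underfitting and RFF favors overfitting, and they removed the biases by randomized truncation. As they note, the objective is nonconvex, and their step from likelihood terms to hyperparameters rests on intuition and experiments.

We ask how far their theorems extend to the hyperparameters. For the noise there is a universal sign, but it is opposite to the one this reading suggests. There is also a universal lower bound on the CG bias. It depends only on the relative error of the data-fit term, and not on the spectrum, the condition number or $J$.

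Our results concern well-specified data and unpreconditioned CG in exact arithmetic with a Gaussian probe. The contributions are:

- the sign of the noise bias of the expected CG and RFF objectives, at every sample size, when only the noise is learned (§3);
- sharp large-sample lower bounds on the bias of the random CG objective, uniform in the kernel matrix and $J$, when one or both variances are learned with a capped noise-to-signal ratio (§4);
- examples showing that the noise can collapse under arbitrarily small likelihood bias, and that the bias of the lengthscale gradient has no universal sign (§5).

## 2 Background

Let $K\in\mathbb R^{N\times N}$ be a positive semidefinite Gram matrix. We fit the covariance $\widehat K=s(K+\lambda I)$, whose noise variance is $s\lambda$. The posterior mean depends only on $\lambda$, and a smaller $\lambda$ fits the data more closely. The data are

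$$y=(K+\lambda_*I)^{1/2}w,\qquad w\sim\mathcal N(0,I),\qquad \lambda_*>0 .$$

Taking the true $s$ to be 1 loses no generality. We write $\Delta=\lambda_*-\lambda$.

### 2.1 Conjugate Gradients

Let $z\sim\mathcal N(0,I)$ be an independent probe. Let $x_y$ and $x_z$ be the $J$-th CG iterates for $\widehat K^{-1}y$ and $\widehat K^{-1}z$, started at zero, and let $T_z$ be the $J\times J$ Lanczos matrix of the second run. Up to constants, the CG objective is

$$\mathcal L(s,\lambda)=u_J+v_J,\qquad u_J=y^\top x_y,\qquad v_J=\|z\|^2e_1^\top(\log T_z)e_1$$

(Ubaru et al., 2017; Gardner et al., 2018). The derivative with respect to a hyperparameter is estimated by

$$x_z^\top(\partial\widehat K)z-x_y^\top(\partial\widehat K)x_y. \tag{1}$$

For $s$ and $\lambda$, (1) is exactly the derivative of $\mathcal L$, since shifting and scaling do not change Krylov spaces. We study

$$\mathcal L^{\rm noise}(\lambda)=\mathcal L(1,\lambda),\qquad \mathcal L^{\rm joint}(\lambda)=\min_{s>0}\mathcal L(s,\lambda).$$

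We measure truncation by the **relative data-fit bias**

$$\varepsilon=1-\frac{u_J}{y^\top\widehat K^{-1}y}\quad\text{at }(s,\lambda)=(1,\lambda_*).$$

Throughout, $K$ has more than $J$ distinct eigenvalues. Otherwise CG is exact and $\varepsilon=0$.

### 2.2 Random Fourier Features

RFF replaces $K$ by a random positive semidefinite matrix $\widetilde K$, independent of $y$, with $\mathbb E\widetilde K=K$. We use no other property of it. The noise objective is

$$\mathcal L^{\rm RFF}(\lambda)=\log|\widetilde K+\lambda I|+y^\top(\widetilde K+\lambda I)^{-1}y .$$

### 2.3 Gauss and Gauss–Radau Rules

The facts in this subsection are classical (Golub & Meurant, 2009). Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ with more than $J$ support points. Its Gauss rule $R_\infty=\sum_{j\le J}\omega_j^\infty\delta_{t_j^\infty}$ has positive nodes and weights, and integrates polynomials of degree at most $2J-1$ exactly. Nodes are always listed in increasing order.

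For $0<\tau<\infty$, the Gauss–Radau rule is

$$R_\tau=\varepsilon_\tau\delta_{-\tau}+\sum_{j\le J}\omega_j^\tau\delta_{t_j^\tau}.$$

It is defined by two conditions: $R_\tau$ has mass one, and $(t+\tau)R_\tau$ is the Gauss rule of $(t+\tau)\mu$. Write $\theta_j=t_j^\infty$ and $\eta_j=t_j^{\lambda_*}$, and put

$$g(\lambda)=\sum_j\frac{\omega_j^\infty}{\theta_j+\lambda},\qquad h(\lambda)=\sum_j\omega_j^{\lambda_*}\frac{\eta_j+\lambda_*}{\eta_j+\lambda},\qquad g_2=-g',\qquad h_2=-h'.$$

Let $\kappa_i$ be the eigenvalues of $K$. For a vector $v$ with coordinates $v_i$ in the eigenbasis, let $\mu_v=\|v\|^{-2}\sum_iv_i^2\delta_{\kappa_i}$. Quantities marked with $z$ refer to $\mu_z$, and unmarked ones refer to $\mu_w$. Since CG computes Gauss rules,

$$u_J=\frac{\|w\|^2h(\lambda)}{s},\qquad v_J=\|z\|^2\sum_j\omega_j^\infty(z)\log\big(s(\theta_j(z)+\lambda)\big).$$

These formulas also define the objective at $\lambda=0$. They give $\varepsilon=\varepsilon_{\lambda_*}$ and

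$$\partial_\lambda\mathcal L^{\rm noise}=\|z\|^2g_z-\|w\|^2h_2,\qquad \partial_\lambda\mathcal L^{\rm joint}=\|z\|^2\Big(g_z-\frac{h_2}{h}\Big). \tag{2}$$

## 3 CG and RFF Bias the Noise in Opposite Directions

The probe run applies a Gauss rule to a white vector, while the data run applies a Gauss–Radau rule to one. The following identity measures the mismatch.

**Lemma 1.** *For $\lambda\ge0$ define*

$$D=\varepsilon\prod_{j}\frac{(\theta_j+\lambda_*)(\eta_j+\lambda_*)}{(\theta_j+\lambda)(\eta_j+\lambda)},\qquad \Sigma=\sum_j\Big(\frac1{\theta_j+\lambda}+\frac1{\eta_j+\lambda}\Big).$$

*Then $D>0$ and*

$$h=1+\Delta g-D,\qquad h_2=g+\Delta g_2-D\Sigma. \tag{3}$$

**Theorem 1.** *In the setting of §2, for every $N$:*

1. *$\mathbb E\,\mathcal L^{\rm noise}$ has strictly positive slope at every $\lambda\ge\lambda_*$.*
2. *Unless $\widetilde K=K$ almost surely, $\mathbb E\,\mathcal L^{\rm RFF}$ has strictly negative slope at every $0<\lambda\le\lambda_*$.*

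*Proof sketch.* In expectation we may replace $z$ by $w$, and (3) then gives the first sign. The second follows because $(t+\lambda)^{-2}$ decreases in $t$. Full proofs are in Appendix A.

Thus every stationary point of the expected CG objective has too little noise, and every stationary point of the expected RFF objective has too much. The likelihood inequalities of Potapczynski et al. remain true, but in the noise direction CG errs toward overfitting and RFF toward underfitting.

## 4 The Data-Fit Bias Bounds the Noise Bias from Below

### 4.1 A Bound for Every Kernel Matrix

We now turn to the objective computed from one dataset and one probe.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is an $N_0$, depending only on $\alpha$, with the following property. In the setting of §2, for all $N\ge N_0$ and all $K$, $J$ and $\lambda_*$, with probability at least $1-\alpha$, every $\lambda\in[0,\lambda_*/\alpha]$ satisfies*

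$$\partial_\lambda\mathcal L^{\rm joint}(\lambda)\le0\ \Longrightarrow\ \varepsilon\le\min\Big\{9-4\sqrt5,\ (3-2\sqrt2)\Big(1-\frac{\lambda}{\lambda_*}\Big)_+\Big\}+\alpha,$$

$$\partial_\lambda\mathcal L^{\rm noise}(\lambda)\le0\ \Longrightarrow\ \varepsilon\le\min\Big\{\frac15,\ \frac12\Big(1-\frac{\lambda}{\lambda_*}\Big)_+\Big\}+\alpha.$$

Any positive local minimizer $\hat\lambda$ on $[0,\lambda_*/\alpha]$ has nonpositive slope. So when $\varepsilon>\alpha$, the theorem gives the following.

| Learned | Lower bound on $1-\hat\lambda/\lambda_*$ if $\hat\lambda>0$ | $\hat\lambda=0$ whenever |
|---|---|---|
| signal and noise | $(3+2\sqrt2)(\varepsilon-\alpha)$ | $\varepsilon>9-4\sqrt5+\alpha$ |
| noise only | $2(\varepsilon-\alpha)$ | $\varepsilon>1/5+\alpha$ |

In the last column the objective increases strictly on the whole interval, so even gradient flow started at the truth ends at zero noise. A union bound extends the theorem to any fixed number of probes, because a nonpositive slope for the averaged objective implies one for some single probe.

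*Proof sketch.* If $z$ were equal to $w$, Lemma 1 would reduce the claim to inequalities in the smallest nodes $\theta_1$ and $\eta_1$, which can be solved exactly. The difficulty is that $g_z$ need not concentrate, since $K$ may have outlying eigenvalues and $J$ may grow with $N$. We therefore prove a one-sided comparison between $g_z$ and a Gauss–Radau rule of $\mu_w$ with a distant fixed node. That rule satisfies (3) approximately. The full proof is in Appendix B.

### 4.2 The Constants Are Optimal

**Theorem 3.** *Theorem 2 becomes false if any one of the constants $9-4\sqrt5$, $3-2\sqrt2$, $1/5$, $1/2$ is decreased. This happens already for $J\le2$ and matrices with at most three distinct eigenvalues.*

*Proof sketch.* For noise-only learning, the extremal spectrum has almost all its mass at zero. For joint learning, we add a distant cluster that uses up one iteration. See Appendix C.

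### 4.3 Relation to Earlier Work

Besides Potapczynski et al. (2021), the closest work is Artemev et al. (2021). They observed that the data-fit error of CG can grow as the noise shrinks, argued that this distorts the learned noise, and reported poor hyperparameter selection in experiments. Maddox et al. (2021) documented unstable training at loose tolerances. Burt et al. (2021) and Wenger et al. (2022) bound the error of the CG objective from above. Lin et al. (2024) study early stopping experimentally and describe its effect on learning as not well understood. For inducing point methods, noise biases in both directions were identified by Bauer et al. (2016).

We know of no published theorem that gives the sign of the CG noise bias or bounds it from below. The product formula behind Lemma 1 is a classical type of identity from the theory of continued fractions. What is new is its use for the learning objective, the extremal inequalities, and the comparison of the two independent runs.

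## 5 Examples

Both examples use the inputs $1,\dots,N$, with $J$ and $\lambda_*$ fixed as $N\to\infty$. Proofs are in Appendix C.

**A small likelihood bias does not protect the noise.** Theorem 2 has no converse.

**Proposition 1.** *Let $k(x,x')=\max(0,1-|x-x'|/2)$, $J\ge2$, $\lambda_*\le1/(8J^2)$ and $\Lambda<\infty$. With probability tending to one, $\varepsilon\le1/J$ and $\big|v_J-\log|\widehat K|\big|\le N/J$ at the true hyperparameters, yet $\mathcal L^{\rm joint}$ is strictly increasing on $[0,\Lambda]$.*

Here the condition number tends to $\mathrm{cond}=1+2/\lambda_*$. So every budget $2\le J\le\frac14\sqrt{\mathrm{cond}-1}$ learns zero noise.

**The lengthscale gradient bias has no universal sign.** Potapczynski et al. found in an RBF experiment that CG overestimates the lengthscale. For another standard kernel, the direction of the gradient bias depends on $J$.

**Proposition 2.** *Let $k(x,x')=\exp(-|x-x'|/\ell)$. At the true hyperparameters, the estimate (1) of the derivative in $\ell$, divided by $N$, converges in probability. The limit is negative for $J=1$ and positive for*

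$$J>\tfrac32\Big(1+\lambda_*^{-1}\coth\tfrac1{2\ell}\Big).$$

For $\ell=\lambda_*=1$, one iteration pushes the lengthscale up, and every fixed $J\ge5$ pushes it down.

## 6 Conclusion

In our setting, truncated CG favors too little noise. For large $N$, missing $5.6\%$ of the data-fit term makes joint variance learning started at the truth discard the noise entirely, whatever the spectrum. This strengthens the case for the unbiased gradients of Potapczynski et al. The effect comes from the different laws of $y$ and $z$. With exact probes from $\mathcal N(0,\widehat K)$, as in the pathwise estimator of Lin et al. (2024), the two gradient terms have the same law at the truth for every $J$.

Our proof gives no explicit value of $N_0$. It does not cover preconditioning, warm starts, misspecified data, or learning lengthscales together with the variances.

## A Proofs of the Bias Directions

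### A.1 Proof of Lemma 1

We prove a more general statement. Define $g^\tau,g_2^\tau,D^\tau,\Sigma^\tau$ like $g,g_2,D,\Sigma$, with $(t_j^\tau,\omega_j^\tau)$ in place of $(\theta_j,\omega_j^\infty)$.

**Lemma 2.** *Let $\mu$ be as in §2.3.*

1. *For $\tau<\infty$, $R_\tau$ is exact up to degree $2J$, and*
$$0<\varepsilon_\tau=\min\Big\{\int r^2d\mu:\ \deg r\le J,\ r(-\tau)=1\Big\}\le\omega_1^\infty .$$
2. *If $0<\tau'<\tau\le\infty$, then $t_j^\tau<t_j^{\tau'}$ for all $j$.*
3. *If $\lambda\ge0$ and $\max(\lambda,\lambda_*)<\tau\le\infty$, then*
$$h=1+\Delta g^\tau-D^\tau+\frac{\Delta(D^\tau-\varepsilon_\tau)}{\tau-\lambda}, \tag{S1}$$
*where the last term is absent for $\tau=\infty$.*

*Proof.* (1) Exactness follows by writing $f(t)=f(-\tau)+(t+\tau)f_1(t)$. For admissible $r$ it gives
$$\int r^2d\mu=\varepsilon_\tau+\sum_j\omega_j^\tau r(t_j^\tau)^2,$$
which is smallest when $r$ vanishes at the $t_j^\tau$. The minimum is positive because $\mu$ has more than $J$ support points. For $r(t)=\prod_{j\ge2}(\theta_j-t)/(\theta_j+\tau)$, the Gauss rule gives $\int r^2d\mu=\omega_1^\infty r(\theta_1)^2\le\omega_1^\infty$.

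(2) Let $n=2J+1$ if $\tau<\infty$, and $n=2J$ otherwise. The nonzero signed measure $\nu=R_{\tau'}-R_\tau$ has at most $n+1$ atoms and annihilates polynomials of degree below $n$. So the rational function $\int(t+\lambda)^{-1}d\nu(t)$ is $O(\lambda^{-n-1})$ at infinity. This forces exactly $n+1$ atoms $a_0,\dots,a_n$, and

$$\int\frac{d\nu(t)}{t+\lambda}=\frac{\text{const}}{\prod_i(a_i+\lambda)}. \tag{S2}$$

The residues alternate in sign, so the nodes of the two rules alternate. The largest negative node is $-\tau'$. Hence $t_1^\tau<t_1^{\tau'}<t_2^\tau<\cdots$.

(3) Take $\tau'=\lambda_*$. The residue of (S2) at $\lambda=\lambda_*$ is $\varepsilon$, so (S2) equals
$$-\frac{D^\tau}{\Delta}\cdot\frac{\tau-\lambda_*}{\tau-\lambda},$$
with the last factor read as 1 when $\tau=\infty$. For $\lambda\ne\lambda_*$ we also have
$$h=1+\Delta\int\frac{dR_{\lambda_*}}{t+\lambda},\qquad \int\frac{dR_\tau}{t+\lambda}=g^\tau-\frac{\varepsilon_\tau}{\tau-\lambda}.$$
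Together these give (S1), and continuity covers $\lambda=\lambda_*$. ∎

Lemma 1 is (S1) with $\tau=\infty$, together with its derivative in $\lambda$.

### A.2 Proof of Theorem 1

For $\lambda>0$ all resolvents have norm at most $1/\lambda$, so we may differentiate under the expectations. Since $z$ and $w$ have the same law, (2) and (3) give

$$\partial_\lambda\mathbb E\,\mathcal L^{\rm noise}=\mathbb E\big[\|w\|^2(g-h_2)\big]=\mathbb E\big[\|w\|^2(D\Sigma-\Delta g_2)\big].$$

This is positive when $\Delta\le0$.

For RFF let $f(t)=(t+\lambda)^{-2}$. Using $\mathbb E\,yy^\top=K+\lambda_*I$ and $\mathbb E\widetilde K=K$,

$$\partial_\lambda\mathbb E\,\mathcal L^{\rm RFF}=\mathbb E\operatorname{tr}\big[(f(\widetilde K)-f(K))(\widetilde K-K)\big]-\Delta\,\mathbb E\operatorname{tr}f(\widetilde K).$$

In terms of eigenpairs $(\tilde\kappa_i,\tilde q_i)$ and $(\kappa_j,q_j)$, the first trace is
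$$\sum_{i,j}\big(f(\tilde\kappa_i)-f(\kappa_j)\big)(\tilde\kappa_i-\kappa_j)(\tilde q_i^\top q_j)^2 .$$
It is negative unless $\widetilde K=K$. So the slope is negative when $\Delta\ge0$. ∎

## B Proof of Theorem 2

### B.1 The Extremal Inequalities

**Lemma 3.** *Let $\varepsilon,\rho\in(0,1]$, $G\in[0,1]$, $D>0$, $V,H\in\mathbb R$, and $h=1+GV-D$. Assume*

$$H\le G+\max(GV,G^2V)-D(1+\rho). \tag{S3}$$

*If $V>0$, put $U=\rho V$ and $b=h-1+\varepsilon$, and assume also*

$$VH\le(1+U)b,\qquad b\le(1-\varepsilon)U,\qquad D\ge\varepsilon(1+U)(1+V). \tag{S4}$$

1. *If $H\ge Gh$, then $V>0$ and $\varepsilon\le\min\{9-4\sqrt5,\ (3-2\sqrt2)\tfrac V{1+V}\}$.*
2. *If $H\ge G$, then $V>0$ and $\varepsilon\le\min\{\tfrac15,\ \tfrac12\tfrac V{1+V}\}$.*

*Proof.* If $V\le0$, then $h<1$, and (S3) gives $H\le Gh-D(1+\rho-G)<Gh\le G$. So $V>0$ in both cases. Put $a=GV\le V$.

(1) Let $d=a-D$, so that $h=1+d$ and $VH\ge a(1+d)$. Multiplying (S3) by $V$ gives $d(V-a)\ge DU>0$. Hence $d>0$ and
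$$W:=a+DU/d\le V .$$
By (S4), $\varepsilon(1+U)\le D/(1+W)$, and therefore
$$a(1+d)\le(1+U)(d+\varepsilon)\le(1+U)d+\frac D{1+W}.$$
This rearranges to $d(U-a)\ge DW/(1+W)$.

Set $p=1-a/W\in(0,1)$, $q=U/W$ and $S=p+q$. The definition of $W$ gives $d/D=q/p$, so $D=p(1-p)W/S$. The last inequality becomes $q(S-1)(1+W)\ge p$. Hence

$$S>1,\qquad qS(1+W)\ge S+qW. \tag{S5}$$

Moreover,
$$\varepsilon\le\frac{D}{(1+U)(1+W)}=\frac{p(1-p)}{Q},\qquad Q=\frac{S(1+W)}W+qS(1+W).$$

We bound $Q$ in two ways. Using (S5) twice,
$$Q\ge p+\frac{(1+W)(S+qW)}W\ge p+\frac{(S+qW)^2}{qSW}\ge p+4 .$$
Next, $qSW\ge1-q$. This is trivial for $q\ge1$, and for $q<1$ it follows from (S5), which gives $qSW\ge S(1-q)$. Hence
$$\frac{QW}{1+W}=S+qSW\ge p+1 .$$

Finally, for $m>0$ and $x=m+p$,
$$\frac{p(1-p)}{m+p}=2m+1-x-\frac{m(m+1)}x\le2m+1-2\sqrt{m(m+1)} .$$
The cases $m=4$ and $m=1$, together with $W\le V$, give the two bounds.

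(2) Let $X=1+U$. We have $0\le a\le VH\le Xb$ and $D\ge\varepsilon X(1+a)$. Hence
$$a=b+D-\varepsilon\ge b+\varepsilon U+\varepsilon Xa .$$
In particular $a>0$, so $b>0$, and $\varepsilon<1$ by (S4). Using $U\ge b/(1-\varepsilon)$ and $b\ge a/X$, we obtain
$$1\le(1-\varepsilon)X(1-\varepsilon X)\le\frac{1-\varepsilon}{4\varepsilon}.$$
So $\varepsilon\le1/5$. The first inequality also gives $(1-\varepsilon)X\ge1$, and then
$$\frac1{1+V}\le\frac1X\le(1-\varepsilon)(1-\varepsilon X)\le1-2\varepsilon.\qquad∎$$

### B.2 Comparing the Two Runs

We use one outside result. Every log-concave probability density on $\mathbb R$ satisfies a Poincaré inequality $\operatorname{Var}F\le C_P\,\mathbb E(F')^2$ (Bobkov, 1999). By tensorization, its product measures satisfy $\operatorname{Var}F\le C_P\,\mathbb E\|\nabla F\|^2$ with the same constant.

**Lemma 4.** *Let $\Phi(z)$ be $\theta_1(z)$, or $\varepsilon(z)$, or $1+\inf_{r\in\mathcal C}\int r^2d\mu_z$ for a nonempty deterministic set $\mathcal C$ of polynomials. Then $\operatorname{Var}\log\Phi(z)$ is at most a universal constant.*

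*Proof.* The variables $\xi_i=\log z_i^2$ are independent, with log-concave density proportional to $\exp(\xi/2-e^\xi/2)$. We have
$$\theta_1(z)=\min_{r\neq0,\ \deg r<J}\frac{\int tr^2d\mu_z}{\int r^2d\mu_z},$$
and Lemma 2(1) gives a variational formula for $\varepsilon(z)$. In all three cases, changing each $\xi_i$ by at most $x$ changes $\Phi$ by a factor of at most $e^{2x}$. So $\log\Phi$ is 2-Lipschitz in $\xi$, and its variance is at most $4C_P$. ∎

For $C>0$, call a pair $(r,\lambda)$ *$C$-regular* if $0\le\lambda\le C$ and
$$r(t)=\prod_{j\le J}\big(1-\beta_j(t+\lambda)\big),\qquad\beta_j\ge0,\qquad\sum_j\beta_j\le C .$$
Put $f_{r,\lambda}(t)=(1-r(t)^2)/(t+\lambda)$. This polynomial has degree at most $2J-1$, so the Gauss rule gives

$$\int f_{r,\lambda}\,d\mu_z\le g_z(\lambda). \tag{S6}$$

**Lemma 5.** *Fix $C,B>0$ and $\zeta\in(0,1)$. For $N$ large in terms of these alone, the following holds with probability at least $1-2\zeta$. For every $C$-regular $(r,\lambda)$ with $\int r^2d\mu_w\le B$, there is a $\tilde\lambda\ge0$ with*
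$$|\tilde\lambda-\lambda|\le\zeta,\qquad g_z(\tilde\lambda)\ge\int f_{r,\lambda}\,d\mu_w-5\zeta .$$

*Proof.* First, $f_{r,\lambda}\le2C$ on $[0,\infty)$. Indeed, if $t+\lambda\le1/C$, all factors of $r$ lie in $[0,1]$ and $1-r^2\le2C(t+\lambda)$. Otherwise $f_{r,\lambda}\le1/(t+\lambda)\le C$.

Let $\bar\mu=N^{-1}\sum_i\delta_{\kappa_i}$, and let $T$ be a number chosen below. Split $[0,C]$ into $\lceil C/\zeta\rceil$ equal intervals $I$. For each $I$ and each $v\in\zeta\mathbb Z\cap[0,2C]$, let $\mathcal C_{I,v}$ be the deterministic class of regular pairs with
$$\lambda\in I,\qquad\int_{[0,T]}f_{r,\lambda}\,d\bar\mu\ge v .$$
For a nonempty class let $\Phi_{I,v}(z)=1+\inf\int r^2d\mu_z$, with the infimum over that class.

Neither the number of pairs $(I,v)$ nor the bound in Lemma 4 depends on $T$. By Chebyshev's inequality there is thus an $M'\ge1$, depending only on $C$ and $\zeta$, such that with probability at least $1-\zeta$,
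$$\Phi_{I,v}(z)\le M'\,\Phi_{I,v}(w)\quad\text{for all nonempty classes.}$$
Now fix $T=M'(B+1)/\zeta$.

As a series in $u=t+\lambda$, $f_{r,\lambda}$ has coefficients dominated by those of $(e^{2Cu}-1)/u$. So $f_{r,\lambda}$ and its derivative are bounded on $[0,T]$ in terms of $C$ and $T$. By Kolmogorov's maximal inequality for the partial sums of $z_i^2-1$, the distribution functions of $\mu_z$ and $\bar\mu$ differ uniformly by $O_P(N^{-1/2})$, and likewise for $\mu_w$. Integration by parts then shows that, for large $N$ and with probability at least $1-\zeta$,
$$\Big|\int_{[0,T]}f_{r,\lambda}\,d(\mu-\bar\mu)\Big|\le\zeta\quad\text{for all regular pairs and }\mu\in\{\mu_z,\mu_w\}.$$

Work on both events, and let $F=\int f_{r,\lambda}\,d\mu_w$. We may assume $F\ge2\zeta$. Since $f_{r,\lambda}\le1/T\le\zeta$ beyond $T$, we have $\int_{[0,T]}f_{r,\lambda}\,d\bar\mu\ge F-2\zeta$. So $(r,\lambda)$ lies in a class with $v\ge F-3\zeta$ and $\Phi_{I,v}(w)\le B+1$.

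That class contains a pair $(\tilde r,\tilde\lambda)$ with $\int\tilde r^2d\mu_z\le M'(B+1)=\zeta T$. By (S6),
$$g_z(\tilde\lambda)\ge\int_{[0,T]}f_{\tilde r,\tilde\lambda}\,d\mu_z-\frac1T\int\tilde r^2d\mu_z\ge v-2\zeta\ge F-5\zeta.\qquad∎$$

### B.3 Completing the Proof

Suppose Theorem 2 fails for some $\alpha$. Then there are instances with arbitrarily large $N$ in which, with probability above $\alpha$, some $\lambda\in[0,\lambda_*/\alpha]$ violates one of the implications. A violation requires $\varepsilon>\alpha$. Below, $c$ and $C$ denote positive constants that depend only on $\alpha$.

**Step 1: fixing the scale.** Let $\bar\theta=\exp\mathbb E\log\theta_1(z)$. Scaling $K$, $\lambda_*$ and $\lambda$ together changes neither $\varepsilon$ nor the signs of the slopes, so assume $\bar\theta+\lambda_*=1$. Then $\lambda\le1/\alpha$ and $|\Delta|\le1/\alpha$. By Lemma 4 there is an $M=M(\alpha)\ge1$ such that, with probability at least $1-\alpha/2$,

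$$\theta_1,\ \theta_1(z)\in[\bar\theta/M,\,M\bar\theta],\qquad\varepsilon(z)\ge\varepsilon/M. \tag{S7}$$

Consider a violation at which (S7) holds and $\|w\|^2\le2\|z\|^2$.

Let $X=(\eta_1+\lambda_*)/(\eta_1+\lambda)$ and $Y=(\theta_1+\lambda_*)/(\theta_1+\lambda)$. If $\Delta\ge0$, then (3) gives $0<h\le Y-\varepsilon XY$, so $X\le1/\alpha$. If $\Delta<0$, then $X\le1$. In both cases
$$\eta_1+\lambda\ge\alpha(\eta_1+\lambda_*)\ge\alpha/M,\qquad h\le\max(1,X)\le1/\alpha .$$

Since $h_2\le h/(\eta_1+\lambda)$, either nonpositive slope in (2) implies $g_z(\lambda)\le C/(\eta_1+\lambda)$. On the other hand, Lemma 2(1) and (S7) give
$$g_z(\lambda)\ge\frac{\varepsilon(z)}{\theta_1(z)+\lambda}\ge\frac c{\theta_1+\lambda}.$$
Thus $\eta_1+\lambda\le C(\theta_1+\lambda)$. Together with $\theta_1+\lambda\le M+1/\alpha$, this yields

$$c\le\theta_1+\lambda\le\eta_1+\lambda\le C,\qquad\theta_1(z)+\lambda\ge c. \tag{S8}$$

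At $\lambda_*$, identity (3) and $h_2>0$ give $\varepsilon\Sigma(\lambda_*)\le g(\lambda_*)\le M$. With (S8), this implies $\Sigma(\lambda_*)\le C$ and $\Sigma(\lambda)\le C$.

**Step 2: a distant Radau node.** Take a large finite $\tau>8/\alpha$. By Lemma 2(2), $\theta_j<t_j^\tau<\eta_j$. Hence $\Sigma^\tau\le C$ at both $\lambda$ and $\lambda_*$. Applying $1+x\le e^x$ to the factors of $D^\tau/\varepsilon$ and of its reciprocal gives $c\le D^\tau\le C$.

The last term of (S1) and its derivative are therefore $O(1/\tau)$, with constants depending only on $\alpha$. So

$$h=1+\Delta g^\tau-D^\tau+O(1/\tau),\qquad h_2=g^\tau+\Delta g_2^\tau-D^\tau\Sigma^\tau+O(1/\tau). \tag{S9}$$

Let $r(t)=\prod_j(t_j^\tau-t)/(t_j^\tau+\lambda)$. The pair $(r,\lambda)$ is $C$-regular, and exactness of $R_\tau$ gives
$$\int r^2d\mu_w=\varepsilon_\tau r(-\tau)^2\le e^{2C\tau},\qquad \int f_{r,\lambda}\,d\mu_w=g^\tau+\varepsilon_\tau\frac{r(-\tau)^2-1}{\tau-\lambda}\ge g^\tau .$$

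Apply Lemma 5 with $B=e^{2C\tau}$ and $\zeta=1/\tau$. Choose a failing instance with $N$ large enough for that lemma, and such that $\big|\|w\|^2/\|z\|^2-1\big|\le\zeta$ with probability at least $1-\zeta$. The excluded events have total probability at most $\alpha/2+3\zeta<\alpha$, so some violation lies outside all of them. For large $\tau$, (S8) shows that $g_z$ is $C$-Lipschitz within distance $\zeta$ of $\lambda$. At this violation, therefore,

$$g_z(\lambda)\ge g^\tau(\lambda)-O(1/\tau). \tag{S10}$$

**Step 3: passing to the limit.** For the violation just chosen, put $D=D^\tau$ and
$$G=(t_1^\tau+\lambda)g^\tau,\qquad H=(t_1^\tau+\lambda)h_2,\qquad V=\frac\Delta{t_1^\tau+\lambda},\qquad\rho=\frac{t_1^\tau+\lambda}{\eta_1+\lambda}.$$
These numbers are bounded uniformly in $\tau$. Also $G\le1$ and $\rho\le1$, while $\varepsilon$, $\rho$ and $D$ are at least $c$.

The weights $\omega_j^\tau$ sum to at most one, so
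$$(g^\tau)^2\le g_2^\tau\le\frac{g^\tau}{t_1^\tau+\lambda}.$$
Moreover $(t_1^\tau+\lambda)\Sigma^\tau\ge1+\rho$. Thus (S9) gives $h=1+GV-D$ and (S3), both up to $O(1/\tau)$.

If $V>0$, let $U=\rho V$ and $x_j=\Delta/(\eta_j+\lambda)\in(0,U]$. Then
$$\sum_j\omega_j^{\lambda_*}=1-\varepsilon,\qquad h-1+\varepsilon=\sum_j\omega_j^{\lambda_*}x_j,\qquad VH=\sum_j\omega_j^{\lambda_*}x_j(1+x_j).$$
These give the first two inequalities of (S4). The third follows by keeping only the $j=1$ factor of $D^\tau$.

Finally, (2) and (S10) give $H\ge Gh-O(1/\tau)$ for a violation of the joint implication, and $H\ge G-O(1/\tau)$ for a violation of the noise-only implication.

Let $\tau\to\infty$ along a subsequence on which the same implication is violated and all these numbers, as well as $\lambda/\lambda_*$, converge. The limit satisfies the hypotheses of Lemma 3, so $V>0$ there. Whenever $V>0$,
$$\frac V{1+V}=\frac{\Delta}{t_1^\tau+\lambda_*}\le1-\frac\lambda{\lambda_*}.$$
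By Lemma 3, the limit therefore satisfies the bound of Theorem 2 without the term $\alpha$. But every member of the sequence exceeds that bound by more than $\alpha$. This is a contradiction. ∎

## C Proofs for the Examples

In this appendix $J$ is fixed, $\|K\|$ is bounded, and $\bar\mu$ converges weakly to a measure $\mu$ with more than $J$ support points. The moments of $\mu_z$ and $\mu_w$ then converge in probability to those of $\mu$. Quadrature rules depend continuously on these moments. So $\varepsilon$, $g_z$, $h$ and $h_2$ converge to their values for $\mu$, uniformly on bounded sets of $\lambda\ge0$, and we compute with $\mu$.

### C.1 Proof of Theorem 3

Take $\lambda_*=1$ and $c>0$. For small $m>0$ let
$$\nu_m=(1-m^2/c)\,\delta_0+(m^2/c)\,\delta_{c/m}.$$
As $m\to0$, the one-point Gauss rule of $\nu_m$ tends to $\delta_0$, and that of $(t+1)\nu_m$ tends to $\delta_c$. Write $u=\lambda+c$. Each measure $\mu$ below is realized by matrices whose eigenvalues lie in its support.

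*Noise only.* Take $J=1$ and $\mu=\nu_m$. As $m\to0$,
$$\varepsilon\to\frac c{1+c},\qquad g\to\frac1\lambda,\qquad h_2\to\frac1{u^2}.$$
The limiting slope is negative exactly when $c<u(1-u)$. Taking $u=1/2$ and $c\uparrow1/4$ gives $\varepsilon\to1/5$. Taking $c\uparrow u(1-u)$ and then $u\uparrow1$ gives $\varepsilon/(1-\lambda)\to1/2$.

*Joint learning.* Take $J=2$ and $\mu=(1-p)\nu_m+p\,\delta_\Lambda$ with $0<p<1$, and first let $\Lambda\to\infty$. Both $\mu$ and $(t+1)\mu$ have the form $\nu=\nu^0+A\delta_\Lambda$, with $\nu^0$ fixed and $A\ge p$.

The larger Gauss node of $\nu$ lies between $\int t^3d\nu/\int t^2d\nu$ and $\Lambda$. It is therefore within $O(1/(A\Lambda))$ of $\Lambda$, and its weight is $O(A)$. The rule integrates $(1-t/\Lambda)^2$ and $t(1-t/\Lambda)^2$ exactly, and this node contributes $o(1)$ to both. Hence the smaller node and its weight tend to the mean and the mass of $\nu^0$.

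Letting $m\to0$ afterwards gives
$$\varepsilon=\frac{(1-p)c}{1+c},\qquad g=\frac{1-p}\lambda,\qquad h=p+\frac{1-p}u,\qquad h_2=\frac{1-p}{u^2}.$$
The slope is negative exactly when $c<pu(1-u)$.

- Taking $u=1/2$ and $c\uparrow p/4$ gives $\varepsilon\to p(1-p)/(4+p)$. At $p=2\sqrt5-4$ this equals $9-4\sqrt5$.
- Taking $c\uparrow pu(1-u)$ and then $u\uparrow1$ gives $\varepsilon/(1-\lambda)\to p(1-p)/(1+p)$. At $p=\sqrt2-1$ this equals $3-2\sqrt2$.

In all four cases $0<\lambda<1$. A smaller constant is therefore violated with probability tending to one, once $\alpha$ is small enough. ∎

### C.2 Proof of Proposition 1

The eigenvalues of $K$ are $1+\cos(\pi i/(N+1))$, so $\mu$ is the arcsine law on $[0,2]$. Its Gauss weights all equal $1/J$, and $\theta_1=1-\cos(\pi/2J)\ge J^{-2}$.

Write $1+\lambda_*=\cosh\phi$, so that $J\phi\le J\sqrt{2\lambda_*}\le1/2$. Solving the minimization of Lemma 2(1) in the Chebyshev basis gives $1/\varepsilon=1+2\sum_{j=1}^J\cosh^2(j\phi)$. Hence
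$$\frac3{4(2J+1)}\le\varepsilon\le\frac1{2J+1}.$$
The Gauss estimate of $\int\log(t+\lambda_*)\,d\mu=\phi-\log2$ is $J^{-1}\log(2^{1-J}\cosh J\phi)$. Its error lies in $(0,J^{-1}\log2]$. This proves the two accuracy claims.

By (3),
$$gh-h_2=D(\Sigma-g)-\Delta(g_2-g^2).$$
Here $\Sigma>Jg$ and $g_2\ge g^2$, so the right side is positive for $\Delta\le0$. For $\Delta>0$, let $V=\Delta/(\theta_1+\lambda)$. The right side then exceeds $g\,[\varepsilon(J-1)(1+V)-V]$. This is positive, because
$$\varepsilon(J-1)\ge\frac3{20},\qquad \frac V{1+V}\le\frac{\lambda_*}{\theta_1+\lambda_*}\le\frac19.\qquad∎$$

### C.3 Proof of Proposition 2

Let $c=\coth(1/\ell)$. Summing geometric series gives
$$\sum_{n\in\mathbb Z}k(i,n)k(n,j)=(|i-j|+c)\,k(i,j).$$
So $\ell^2\partial_\ell K=f(K)+E$, where $f(t)=t^2-ct$ and $E$ has rank at most two and bounded norm. The matrix $E$ contributes $O_P(1)$ to (1). The limiting spectral measure $\mu$ is the distribution of the Toeplitz symbol. It has infinite support, with maximum $\coth(1/2\ell)\le2c$.

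Put $\sigma=t+\lambda_*$. Let $r_z$ and $r_y$ be the limiting CG residual polynomials. They vanish at the $\theta_j$ and the $\eta_j$ respectively, and equal 1 at $-\lambda_*$. The estimate (1), multiplied by $\ell^2/N$, converges to
$$\mathcal B[f]=\int f\,\frac{(1-r_z)-(1-r_y)^2}{\sigma}\,d\mu .$$

For $J=1$ we have $\int f\,d\mu=0$ and $\int tf\,d\mu=\sum_{n\in\mathbb Z}|n|e^{-2|n|/\ell}>0$. Hence
$$\mathcal B[f]=-(\eta_1+\lambda_*)^{-2}\int tf\,d\mu<0 .$$

For $J\ge2$, identity (3) and exactness of the two rules give
$$\mathcal B[1]=\varepsilon\Sigma(\lambda_*),\qquad\mathcal B[\sigma]=\varepsilon,\qquad\mathcal B[\sigma^2]=-\int\sigma r_y^2\,d\mu\ge-(\lambda_*+2c)\varepsilon .$$
Since $f=\sigma^2-(2\lambda_*+c)\sigma+\lambda_*(\lambda_*+c)$, it follows that
$$\mathcal B[f]\ge\varepsilon(\lambda_*+c)\big(\lambda_*\Sigma(\lambda_*)-3\big).$$
Finally, $\Sigma(\lambda_*)\ge2J/(\lambda_*+\coth(1/2\ell))$, so $\mathcal B[f]>0$ under the stated condition on $J$. ∎
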